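# ON OPTIMAL WIND-INDEPENDENT AND LOCAL SHIFTS IN THE MIXED SPLITTING ITERATION FOR A MODEL OSEEN PROBLEM

Claude

*Autonomous unpublished manuscript*

*This paper studies how far Beik's mixed splitting iteration can be accelerated by the choice of its shifts. The model is the Q2-Q1 Oseen problem on the unit square, with viscosity $\nu$, mesh size $h$ and divergence-free winds bounded by one. If one shift must serve all such winds, the best convergence factor tends, as $h\to0$, to an explicit number $1-\sqrt{2\nu/\sigma}+O(\nu)$, where $\sigma$ is the largest norm of the convection form. Sparse shifts attain this limit, whereas the shift $\gamma H$ proposed by Beik cannot do better than $1-2\nu/\sigma$. For $h\le\nu\le1$, the new shift halves the error in $O(\nu^{-1/2})$ steps, in the norm defined by the shift. For every nonzero compactly supported wind, this order is optimal even among shifts tuned to that wind, provided that they couple only velocity nodes at distance $O(\nu)$. All results concern the stationary iteration with exact solves.*

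**Keywords:** Nonsymmetric saddle point problem, mixed splitting, shift-splitting, Oseen problem, lower bound.

**MSC2010:** 65F10, 65F08 and 65N22.

## 1. Introduction

We study saddle point systems

$$\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b,\qquad A=H+S, \tag{1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $S$ is real skew-symmetric and $B\in\mathbb R^{m\times n}$ has rank $m<n$. In the Oseen problem, $H$ represents diffusion and $S$ convection. A *shift* is a matrix $\Omega=\operatorname{diag}(P,Q)$ with SPD blocks. It defines the iteration

$$u^{(k+1)}=\Gamma u^{(k)}+2(\Omega+\mathcal A)^{-1}b,\qquad \Gamma=(\Omega+\mathcal A)^{-1}(\Omega-\mathcal A). \tag{2}$$

Shift-splitting goes back to Bai, Yin and Su [1]. Cao, Du and Niu [5] applied it to (1) with $S=0$ and $\Omega=\alpha I$. Cao, Li and Yao [6] and Salkuyeh et al. [13] proved convergence for nonsymmetric $A$ with $\Omega=\operatorname{diag}(\alpha I,\beta I)$. Beik [2] placed these methods in the class of mixed splittings, which for (1) consists of all the iterations (2). She proved convergence for the whole class, tested the member

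$$P=\gamma H,\qquad Q=\beta I \tag{3}$$

on the Oseen problem, and proposed the study of other members. General SPD shifts for singular problems appear in [14], and a further variant, whose optimal parameters are left open, in [10]. These works establish convergence and eigenvalue enclosures. We know of no earlier determination of the best dependence on the viscosity.

In this paper we obtain three results.

- We prove a lower bound on the convergence factor of every shift, sparse or dense, that is used for all the skew parts $tS$ with $0\le t\le1$ (Theorem 2.1).
- For the Q2-Q1 Oseen problem on a square with divergence-free winds, we construct a sparse shift that attains this bound exactly as $h\to0$ (Theorems 2.2 and 3.1). It keeps $Q=\beta I$. Its worst-case gap $1-\rho(\Gamma)$ has order $\sqrt\nu$, while that of (3) is $O(\nu)$.
- For a single nonzero compactly supported wind and $h\le\nu\le1$, we show that the best shift of range $8\nu$ needs order $\nu^{-1/2}$ steps to halve the error in the $\Omega$-norm (Theorem 3.2 and Remark 3.1).

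The first proof adapts Tannenbaum's conformal mapping method for gain margins [15], combined with the spectral Schwarz lemma [8]. That method has also been used to prove the optimality of Polyak's heavy ball method [12]; see [17] and its references. Our construction borrows Polyak's idea of a memory variable. The new point is that the memory can be stored in fine-grid velocity components, so that the method remains a one-step iteration with an SPD shift.

Section 2 contains the algebraic results, Section 3 applies them to the Oseen problem, and Section 4 concludes.

**Notations:** The Euclidean norm is $|\cdot|$ and the spectral radius is $\rho(\cdot)$. For an SPD matrix $M$, the symbol $\|\cdot\|_M$ denotes the norm $(x^*Mx)^{1/2}$ and the induced operator norm. The letter $C$ denotes varying positive constants. We put $Z=\ker B$ and

$$\tau(S)=\max\{|x^TSx'|:\ x,x'\in Z,\ \|x\|_H=\|x'\|_H=1\},\qquad k_{1/2}=\min\{k:\ \|\Gamma^k\|_\Omega\le\tfrac12\}.$$

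For $\tau\ge0$ let

$$K=\big(\tau+\sqrt{1+\tau^2}\big)^{1/2},\qquad \rho_*(\tau)=\frac{K-1}{K+1},\qquad c=\frac{K+K^{-1}}2,\qquad r=\frac{K-K^{-1}}2. \tag{4}$$

Then $c^2-r^2=1$ and $2cr=\tau$. Moreover, $\rho_*(\tau)=1-\sqrt{2/\tau}+O(1/\tau)$ as $\tau\to\infty$.

## 2. Main results

Put $X=\Omega^{-1}\mathcal A$, so that $\Gamma=(I-X)(I+X)^{-1}$. For $L\ge1$, let $\Delta_L$ be the closed disk with diameter $[1/L,L]$. Then

$$\rho(\Gamma)\le\frac{L-1}{L+1}\iff\text{all eigenvalues of }X\text{ lie in }\Delta_L. \tag{5}$$

The disk $\Delta_K$ has center $c$ and radius $r$. Since $\operatorname{Re}w^*\mathcal Aw\ge0$ for all $w$, we also have $\|\Gamma\|_\Omega\le1$.

**Remark 2.1.** *In [2] the diagonal blocks are split as $\hat M-\hat N$ and $\tilde M-\tilde N$, which gives (2) with $P=\hat M+\hat N$ and $Q=\tilde M+\tilde N$. For (1), the hypotheses of [2, Theorem 2.1] hold exactly when $P$ and $Q$ are SPD. A singular $P$ is excluded there, because it gives $\hat M^{-1}\hat N$ the eigenvalue $-1$.*

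The following lemma is a discrete form of a known resolvent argument; compare Wei [16].

**Lemma 2.1.** *Let $\Gamma$ be a contraction in a finite-dimensional inner product space, with no eigenvalue on the unit circle. Put $\mathcal R=\max_{|\mu|=1}\|(\mu I-\Gamma)^{-1}\|$. Then $\mathcal R\le2k_{1/2}$, and $\|\Gamma^{2k}\|\le\sqrt3\,\mathcal R/k$ for all $k\ge1$.*

*Proof.* The Neumann series gives $\mathcal R\le\sum_{j\ge0}\|\Gamma^j\|\le2k_{1/2}$.

Let $\|e\|=1$. Put $\chi_j=\min(j,2k-j)$ and $u_j=\chi_j\Gamma^je$ for $0\le j\le2k$, and $u_j=0$ otherwise. The vectors $u_{j+1}-\Gamma u_j$ equal $\pm\Gamma^{j+1}e$ for $0\le j<2k$ and vanish otherwise. By Parseval's identity,

$$\tfrac23k^3\|\Gamma^{2k}e\|^2\le\sum_j\|u_j\|^2\le\mathcal R^2\sum_j\|u_{j+1}-\Gamma u_j\|^2\le2k\mathcal R^2.\qquad\square$$

To estimate $\mathcal R$, take $|\mu|=1$ with $\mu\ne-1$. Write $i\omega=(\mu-1)/(\mu+1)$ and $\langle\omega\rangle=\sqrt{1+\omega^2}$. If $e=(I+X)w$ and $f=(i\omega I+X)w$, then $(\mu I-\Gamma)e=(\mu+1)f$. Hence

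$$\|(\mu I-\Gamma)e\|=\frac{2\|f\|}{\langle\omega\rangle},\qquad e=f+(1-i\omega)w. \tag{6}$$

**Theorem 2.1.** *Fix any shift $\Omega$, and let $\Gamma_t$ be the iteration matrix when $S$ is replaced by $tS$. Then*

$$\max_{0\le t\le1}\rho(\Gamma_t)\ge\rho_*(\tau(S)).$$

*Proof.* We may assume that $\tau=\tau(S)>0$. Write $\mathcal A_t=\mathcal A_0+t\mathcal S$ with $\mathcal S=\operatorname{diag}(S,0)$. For $J=\operatorname{diag}(I,-I)$ we have $\mathcal A_{-t}=J\mathcal A_t^TJ$ and $J\Omega J=\Omega$. Thus $\Omega^{-1}\mathcal A_t$ and $\Omega^{-1}\mathcal A_{-t}$ have the same eigenvalues.

Suppose that for all $t\in[0,1]$ these eigenvalues lie in a disk $|\lambda-\lambda_0|\le R$ with $R>0$. For $|\zeta|<1$ define

$$M(\zeta)=\zeta\big(\zeta(\mathcal A_0-\lambda_0\Omega)+R\,\Omega\big)^{-1}\mathcal S.$$

For $\zeta\ne0$ this equals $(\mathcal A_0-\lambda\Omega)^{-1}\mathcal S$, where $\lambda=\lambda_0-R/\zeta$ lies outside the disk. So $M$ is analytic, and $I+tM(\zeta)$ is nonsingular for $-1\le t\le1$. The eigenvalues of $M(\zeta)$ therefore avoid $(-\infty,-1]\cup[1,\infty)$.

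The function $\varphi(s)=s/(1+\sqrt{1-s^2})$ maps the complement of these rays into the open unit disk. Hence $N(\zeta)=\varphi(M(\zeta))$ is analytic, with $N(0)=0$ and $\rho(N(\zeta))<1$. The function $\operatorname{tr}N(\zeta)^k$ is bounded by $n+m$ and vanishes to order $k$ at zero, so its modulus is at most $(n+m)|\zeta|^k$. Since $\rho(N)=\limsup_k|\operatorname{tr}N^k|^{1/k}$, we obtain

$$\rho(N(\zeta))\le|\zeta|. \tag{7}$$

On $Z$ with the $H$-inner product, the form $S$ is represented by a real skew-adjoint operator of norm $\tau$. So there are complex vectors $x\ne0$ and $y$ with $Bx=0$ and $Sx=i\tau(Hx+B^Ty)$. This says that $i\tau$ is an eigenvalue of $\mathcal A_0^{-1}\mathcal S$.

Now suppose that $\max_t\rho(\Gamma_t)\le(L-1)/(L+1)$ for some $L>1$. By (5), we may take the disk $\Delta_L$. At $\zeta=R/\lambda_0$ we have $M(\zeta)=\mathcal A_0^{-1}\mathcal S$, and (7) gives

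$$\frac{L^2-1}{L^2+1}=\frac R{\lambda_0}\ge|\varphi(i\tau)|=\frac{\tau}{1+\sqrt{1+\tau^2}}=\frac rc=\frac{K^2-1}{K^2+1}.$$

Thus $L\ge K$. $\square$

For large $\tau(S)$, the choice (3) stays far from this bound.

**Proposition 2.1.** *Let $\tau=\tau(S)>0$, let $P=\gamma H$ with $\gamma>0$, and let $Q$ be any SPD matrix. Then $\max_{0\le t\le1}\rho(\Gamma_t)\ge1-2/\tau$. Moreover, $k_{1/2}\ge\tau/2$ for $t=1$.*

*Proof.* Apply (7) with $\lambda_0=0$ and $R=\max_t\rho(\Omega^{-1}\mathcal A_t)$. Dividing by $|\zeta|$ and letting $\zeta\to0$ gives

$$2R\ge\rho(\Omega^{-1}\mathcal S)\ge\tau/\gamma.$$

Take an eigenvalue $\lambda$ of modulus $R$, and put $\mu=(1-\lambda)/(1+\lambda)$. The Rayleigh quotient shows that $0\le\operatorname{Re}\lambda\le1/\gamma$. Therefore

$$1-|\mu|\le\frac{1-|\mu|^2}{1+|\mu|^2}=\frac{2\operatorname{Re}\lambda}{1+|\lambda|^2}\le\frac{\operatorname{Re}\lambda}{|\lambda|}\le\frac2\tau.$$

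For the second claim, work in the $\Omega$-inner product. The self-adjoint part of $X$ is positive semidefinite with norm $1/\gamma$. The skew-adjoint part has a unit eigenvector $w$ with eigenvalue $-i\omega$, where $\omega\ge\tau/\gamma$. In (6) we then have $\|f\|\le1/\gamma$ and $\|e\|\ge|w^*\Omega e|\ge\langle\omega\rangle$. Hence

$$2k_{1/2}\ge\mathcal R\ge\gamma\langle\omega\rangle^2/2\ge\gamma\omega\ge\tau.\qquad\square$$

**A shift with memory:**

Suppose that $G\in\mathbb R^{p\times n}$ and $W=(W_1,W_2)$, with $W_1\in\mathbb R^{n\times p}$ and $W_2\in\mathbb R^{n\times m}$, satisfy

$$|Gx|\le\|x\|_H\ \text{ for all }x,\qquad W^THW=I,\qquad GW=0,\qquad BW=0. \tag{8}$$

In Section 3, $G$ is a locally averaged gradient and the columns of $W$ are discretely divergence-free bubble functions.

We call $S$ *admissible with parameters* $(\tau,\eta,\bar\tau)$ if there is a real skew-symmetric matrix $S_c$ such that

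$$\|S_c\|_2\le\tau,\qquad\tau(S-G^TS_cG)\le\eta,\qquad\|H^{-1/2}SH^{-1/2}\|_2\le\bar\tau. \tag{9}$$

Fix $\tau>0$ and $\beta>0$, and take $K,c,r$ from (4). For $x\in\mathbb R^n$ write

$$g=Gx,\qquad a_j=W_j^THx\quad(j=1,2),\qquad d=\beta^{-1/2}Bx.$$

Set $Q=\beta I$, and define the symmetric matrix $P$ by

$$\begin{aligned}x^TPx={}&c^{-1}\big(\|x\|_H^2-|g|^2-|a_1|^2-|a_2|^2\big)\\&+c|g|^2+c^{-1}|a_1+rg|^2\\&+3|a_2|^2+2\sqrt8\,a_2^Td+3|d|^2.\end{aligned} \tag{10}$$

The first line is nonnegative, as one sees by applying (8) to $x-W_1a_1-W_2a_2$. The second line is a quadratic form in $(g,a_1)$ with eigenvalues $K^{\pm1}$. The third is a form in $(a_2,d)$ with eigenvalues $3\pm\sqrt8\in(1/6,6)$. Hence $x^TPx\ge\|x\|_H^2/(6K)$, and $P$ is SPD. This shift does not depend on $S$.

**Theorem 2.2.** *Assume (8), let $S$ be admissible with parameters $(\tau,\eta,\bar\tau)$, and use the shift just defined. Put $\delta=\big(\beta/\lambda_{\min}(BH^{-1}B^T)\big)^{1/2}$.*

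*(a) For each $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon,\tau,\bar\tau)>0$ such that $\rho(\Gamma)\le\rho_*(\tau)+\varepsilon$ whenever $\eta,\delta\le\delta_0$.*

*(b) There are $C(\eta)$ and $\delta_1=\delta_1(\eta,\tau,\bar\tau)>0$ such that $k_{1/2}\le C(\eta)K$ whenever $\delta\le\delta_1$.*

*None of these constants depends on the dimensions.*

*Proof.* We begin with a change of variables. Complete $W$ to an $H$-orthonormal basis $(W_0,W_1,W_2)$ of $Z$. Let $B^+=H^{-1}B^T(BH^{-1}B^T)^{-1}$, and substitute

$$x=W_0z_0+W_1a_1+W_2a_2+\sqrt\beta\,B^+d,\qquad y=\beta^{-1/2}\hat y.$$

The last summand of $x$ is $H$-orthogonal to $Z$ and has $H$-norm at most $\delta|d|$. In particular, $a_1,a_2,d$ keep their earlier meaning. The corresponding congruence of $\mathcal A$ and $\Omega$ preserves $\rho(\Gamma)$ and $k_{1/2}$.

Put $G_0=GW_0$, so that $\|G_0\|_2\le1$. In the coordinates $(z_0,a_1,a_2,d,\hat y)$,

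$$\mathcal A=\mathcal A_\circ+\mathcal E+O(\delta),\qquad\Omega=\Omega_\circ+O(\delta). \tag{11}$$

For $\delta\le1$, the remainders are bounded in the spectral norm with constants depending only on $\tau$ and $\bar\tau$. The matrix $\mathcal E$ is skew-symmetric, has norm at most $\eta$, and acts only on $z=(z_0,a_1,a_2)$. The leading terms are

$$\mathcal A_\circ=\begin{pmatrix}I+G_0^TS_cG_0&0\\0&I\end{pmatrix}\oplus(A_3\otimes I_m),\qquad\Omega_\circ=\frac1c\begin{pmatrix}I+2r^2G_0^TG_0&rG_0^T\\rG_0&I\end{pmatrix}\oplus(\Omega_3\otimes I_m),$$

where

$$A_3=\begin{pmatrix}1&0&0\\0&0&1\\0&-1&0\end{pmatrix},\qquad\Omega_3=\begin{pmatrix}3&\sqrt8&0\\\sqrt8&3&0\\0&0&1\end{pmatrix},\qquad\det(A_3-\lambda\Omega_3)=(1-\lambda)^3. \tag{12}$$

In the rest of the proof, $\|\cdot\|$ is the $\Omega_\circ$-norm, $g=G_0z_0$ and $w_3=(a_2,d,\hat y)$. For a coordinate vector $w$,

$$\|w\|^2=c^{-1}\big(|z_0|^2+r^2|g|^2+|a_1+rg|^2\big)+w_3^*(\Omega_3\otimes I)w_3. \tag{13}$$

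As after (10), we have $|w|^2\le6K\|w\|^2$ and $c|g|^2\le\|w\|^2$. Since $\tau/c\le K$, the matrix $X_\circ=\Omega_\circ^{-1}(\mathcal A_\circ+\mathcal E)$ satisfies

$$\|X_\circ\|\le\Lambda:=(7+6\eta)K. \tag{14}$$

(a) Write $\lambda\notin\Delta_K$ as $\lambda=c-r\zeta$ with $|\zeta|>1$. In the first direct summand of $\mathcal A_\circ-\lambda\Omega_\circ$, the (2,2) block is $(r\zeta/c)I$. Using $\lambda(\lambda+2r\zeta)=c^2-r^2\zeta^2$ and $1+r^2=c^2$, we find that its Schur complement is

$$T(\zeta)=\frac{r\zeta}c\,(I-G_0^TG_0)+cr(\zeta-\zeta^{-1})G_0^TG_0+G_0^TS_cG_0.$$

For a complex unit vector $z_0$, put $\alpha=cr|g|^2$ and $\alpha'=\alpha+(r/c)(1-|g|^2)$. Then $\alpha'\ge\max(\alpha,r/c)$. Also $g^*S_cg=is$, where $s$ is real and $|s|\le\tau|g|^2=2\alpha$. Thus

$$\zeta\,z_0^*T(\zeta)z_0=\alpha'\zeta^2+is\zeta-\alpha.$$

Since $4\alpha\alpha'-s^2\ge0$, both roots of this polynomial have modulus $\sqrt{\alpha/\alpha'}\le1$. It follows that

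$$\|T(\zeta)^{-1}\|_2\le\frac{c\,|\zeta|}{r\,(|\zeta|-1)^2}.$$

Fix $L>K$. The last bound and (12) show that $(\mathcal A_\circ-\lambda\Omega_\circ)^{-1}$ is bounded on the set $\{\lambda\notin\Delta_L:\ |\lambda|\le14K\}$ by a constant depending only on $K$ and $L$. By (11), the matrix $\mathcal A-\lambda\Omega$ is nonsingular on this set when $\eta$ and $\delta$ are small. By (11) and (14), it is then also nonsingular for $|\lambda|>14K$. Choosing $L$ close to $K$ and applying (5) proves (a).

(b) Let $\Gamma_\circ=(I-X_\circ)(I+X_\circ)^{-1}$, which is a contraction. We show that

$$\|e\|\le CK\,\|(\mu I-\Gamma_\circ)e\|\qquad(|\mu|=1), \tag{15}$$

where constants now depend only on $\eta$. By continuity we may assume that $\mu\ne-1$. Use (6) for $X_\circ$, and put $\epsilon=\|(\mu I-\Gamma_\circ)e\|=2\|f\|/\langle\omega\rangle$.

If $|\omega|\ge2\Lambda$, then $\|w\|\le2\|f\|/|\omega|\le2\epsilon$. Since $\|e\|\le(1+\Lambda)\|w\|$, inequality (15) holds.

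Now let $|\omega|\le2\Lambda$. We draw three estimates from the equation

$$(\mathcal A_\circ+\mathcal E+i\omega\Omega_\circ)w=\Omega_\circ f.$$

First, multiplying by $w^*$ and taking real parts gives

$$|z|^2\le\|f\|\,\|w\|. \tag{16}$$

Second, (12) implies $\|(A_3+i\omega\Omega_3)^{-1}\|_2\le C/\langle\omega\rangle$. The rows of $w_3$ therefore give

$$\langle\omega\rangle|w_3|\le C(\|f\|+|z|). \tag{17}$$

Third, the rows of $a_1$ read

$$a_1+(\mathcal Ew)_{a_1}+\frac{i\omega}c(a_1+rg)=(\Omega_\circ f)_{a_1}.$$

By (13), the right side has length at most $c^{-1/2}\|f\|$. Hence

$$|\omega|\,c^{-1/2}|a_1+rg|\le\|f\|+(1+\eta)\sqrt c\,|z|. \tag{18}$$

Formula (13) yields the two bounds

$$\|w\|^2\le K|z|^2+6|w_3|^2,\qquad\|w\|^2\le c^{-1}\big(2|z|^2+3|a_1+rg|^2\big)+6|w_3|^2.$$

Add the first to $\omega^2$ times the second. Since $K/2\le c\le K$ and $|\omega|\le CK$, estimates (16)–(18) give

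$$\langle\omega\rangle^2\|w\|^2\le C\big(\|f\|^2+K|z|^2\big)\le C\big(K^2\epsilon^2+K\epsilon\,\langle\omega\rangle\|w\|\big).$$

Thus $\langle\omega\rangle\|w\|\le CK\epsilon$, and $\|e\|\le\|f\|+\langle\omega\rangle\|w\|\le CK\epsilon$. This proves (15).

By Lemma 2.1, $\|\Gamma_\circ^k\|\le1/4$ for some $k\le CK$. Finally, $\Gamma=2(\Omega+\mathcal A)^{-1}\Omega-I$, and the symmetric part of $\Omega_\circ+\mathcal A_\circ+\mathcal E$ is at least $I/(6K)$. So (11) gives $\Gamma=\Gamma_\circ+O(\delta)$, uniformly in the dimensions. Hence $\|\Gamma^k\|_\Omega\le1/2$ for small $\delta$. $\square$

**Remark 2.2.** *The variable $a_1$ is the memory. Through (18), the viscous damping of the bubbles controls $g$ at all frequencies up to order $K$. The third line of (10) treats the pressure. It contains a multiple of $B^TB$, as in augmented Lagrangian methods [3], and its coefficients are chosen to produce the triple root in (12).*

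## 3. The model Oseen problem

We now turn to the Q2-Q1 discretization used in [2, Example 3.1].

**Example 3.1.** *Let $D=(0,1)^2$. A wind is a field $\mathbf v\in L^\infty(D)^2$ with $\nabla\cdot\mathbf v=0$ and $|\mathbf v|\le1$. Consider*

$$-\nu\Delta\mathbf u+(\mathbf v\cdot\nabla)\mathbf u+\nabla q=\mathbf f,\qquad\nabla\cdot\mathbf u=0\quad\text{in }D,$$

*with Dirichlet conditions. Use Q2-Q1 elements with nodal bases and exact integration, on a uniform grid of size $h$ with $1/h$ divisible by four.*

We identify a vector $x$ with its finite element field $\mathbf u\in H_0^1(D)^2$. In this section, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D)$. The matrices $H$ and $S=S_{\mathbf v}$ represent the forms

$$\nu(\nabla\mathbf u,\nabla\mathbf u')\qquad\text{and}\qquad s_{\mathbf v}(\mathbf u,\mathbf u')=((\mathbf v\cdot\nabla)\mathbf u,\mathbf u').$$

The second form is skew-symmetric on $H_0^1(D)^2$, and $|s_{\mathbf v}(\mathbf u,\mathbf u')|\le\|\nabla\mathbf u\|\,\|\mathbf u'\|$.

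We delete one pressure basis function. This leaves $Z$ unchanged. It gives $B$ full row rank, because constants are the only pressure null modes of this element [7, Chapter II]. We say that $P$ has *range* $\ell$ if $P_{ij}=0$ whenever the nodes of the unknowns $i$ and $j$ are more than $\ell$ apart.

Let $V$ be the divergence-free subspace of $H_0^1(D)^2$, and put

$$\sigma(\mathbf v)=\sup\{|s_{\mathbf v}(\mathbf u,\mathbf u')|:\ \mathbf u,\mathbf u'\in V,\ \|\nabla\mathbf u\|=\|\nabla\mathbf u'\|=1\}.$$

Poincaré's inequality gives $\sigma(\mathbf v)\le1$. Also, $\sigma(\mathbf v)>0$ if $\mathbf v\ne0$. Indeed, let $\mathbf u=\operatorname{curl}(\phi e^{it\theta\cdot\mathbf x})$ with real $\phi\in C_c^\infty(D)$ and $|\theta|=1$. Then

$$\int(\mathbf v\cdot\nabla)\mathbf u\cdot\overline{\mathbf u}=it^3\int(\mathbf v\cdot\theta)\phi^2+O(t^2),$$

and the last integral is nonzero for suitable $\phi$ and $\theta$.

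We also need Schoenberg's spline operator $\mathcal I_h\psi=\sum_j\psi(\mathbf x_j)N_j$. Here the $\mathbf x_j$ are the element centers, and $N_j$ is the $C^1$ biquadratic B-spline centered at $\mathbf x_j$. This operator reproduces affine functions. Each derivative of $\mathcal I_h\psi$ of order at most two is an average of the same derivative of $\psi$ over points within distance $3h$.

For $\psi\in C_c^\infty(D)$ and small $h$, the field $\operatorname{curl}\mathcal I_h\psi$ is continuous, piecewise biquadratic, divergence-free and compactly supported. It therefore lies in $Z$, and it converges to $\operatorname{curl}\psi$ in $H^1$. Such curls are dense in $V$ [7, Chapter I], so

$$\liminf_{h\to0}\ \nu\,\tau(S_{\mathbf v})\ge\sigma(\mathbf v). \tag{19}$$

The product $\nu\,\tau(S_{\mathbf v})$ does not depend on $\nu$.

**Lemma 3.1.** *In Example 3.1 there are wind-independent matrices $G$ and $W$ that satisfy (8), and for which the matrix $P$ in (10) has range $8h$. If $\sigma(\mathbf v)\le\sigma$, then $S_{\mathbf v}$ is admissible with parameters $(\sigma/\nu,\ C_0h/\nu,\ 1/\nu)$, where $C_0$ is an absolute constant.*

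*Proof.* Divide the grid into patches of $4\times4$ elements, and let $\Pi$ be the $L^2$-projection onto patchwise constants. Let $Gx$ list the coordinates of $\sqrt\nu\,\Pi\nabla\mathbf u$ in an orthonormal basis with four members per patch. Then $|Gx|\le\|x\|_H$.

The velocity fields supported in one patch form a space of dimension $2\cdot7^2=98$, on which $G$ vanishes. At most 25 pressure functions meet the patch, so a subspace of dimension at least 73 lies in $Z$.

Assign each row of $G$ to its patch, and each row of $B$ to a closed patch containing its pressure node. A patch receives at most 29 rows. Choose that many $H$-orthonormal fields in its subspace, and use them as the corresponding columns of $W_1$ and $W_2$. Then (8) holds. Each term of (10) couples only nodes that differ by at most $5h$ in each coordinate, so $P$ has range $8h$.

For a patchwise constant tensor field $\mathsf g$, define $\mathcal J\mathsf g\in V$ by

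$$(\nabla\mathcal J\mathsf g,\nabla\boldsymbol\varphi)=(\mathsf g,\nabla\boldsymbol\varphi)\qquad\text{for all }\boldsymbol\varphi\in V.$$

Then $\|\nabla\mathcal J\mathsf g\|\le\|\mathsf g\|$. Let $S_c$ represent the form $\nu^{-1}s_{\mathbf v}(\mathcal J\mathsf g,\mathcal J\mathsf g')$ in the basis above. It is skew-symmetric, and $\|S_c\|_2\le\sigma/\nu$. The matrix $G^TS_cG$ represents $s_{\mathbf v}(\tilde{\mathbf u},\tilde{\mathbf u}')$, where $\tilde{\mathbf u}=\mathcal J\Pi\nabla\mathbf u$.

For $\mathbf u\in Z$, we estimate $\mathbf e=\mathbf u-\tilde{\mathbf u}$ by a standard duality argument; compare [9]. On a convex polygon, the Stokes problem $-\Delta\boldsymbol\varphi+\nabla q=\mathbf e$, with $\boldsymbol\varphi\in V$ and $\int q=0$, satisfies $\|\boldsymbol\varphi\|_{H^2}+\|q\|_{H^1}\le C\|\mathbf e\|$ [11]. Let $q_h$ be the best Q1 approximation to $q$. Then

$$\|\mathbf e\|^2=\big((I-\Pi)\nabla\boldsymbol\varphi,\nabla\mathbf u\big)-(q-q_h,\nabla\cdot\mathbf u)\le Ch\,\|\mathbf e\|\,\|\nabla\mathbf u\|.$$

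By skew-symmetry, for $\mathbf u,\mathbf u'\in Z$,

$$|s_{\mathbf v}(\mathbf u,\mathbf u')-s_{\mathbf v}(\tilde{\mathbf u},\tilde{\mathbf u}')|\le\|\mathbf u-\tilde{\mathbf u}\|\,\|\nabla\mathbf u'\|+\|\nabla\tilde{\mathbf u}\|\,\|\mathbf u'-\tilde{\mathbf u}'\|\le C_0h\,\|\nabla\mathbf u\|\,\|\nabla\mathbf u'\|.$$

This is the second condition in (9). The third follows from Poincaré's inequality. $\square$

**Theorem 3.1.** *In Example 3.1, let $\mathcal W$ be a set of winds that contains a nonzero wind and is closed under multiplication by $t\in[0,1]$. Put $\sigma=\sup_{\mathbf v\in\mathcal W}\sigma(\mathbf v)$.*

*(a) For every $\nu>0$,*

$$\lim_{h\to0}\ \inf_\Omega\ \sup_{\mathbf v\in\mathcal W}\rho(\Gamma)=\rho_*(\sigma/\nu).$$

*The limit is the same whether $\Omega$ runs over all shifts, or only over those with $Q=\beta I$ and $P$ of range $8h$.*

*(b) If the infimum is restricted to $P=\gamma H$, with arbitrary $\gamma$ and $Q$, its lower limit is at least $1-2\nu/\sigma$.*

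*(c) If $h\le\nu\le1$, the shift (10) with $\tau=\sigma/\nu$ and sufficiently small $\beta$ gives $k_{1/2}\le C\nu^{-1/2}$ for all $\mathbf v\in\mathcal W$. Here $C$ is an absolute constant.*

*Proof.* The lower bounds in (a) and (b) follow from Theorem 2.1, Proposition 2.1 and (19), applied to winds with $\sigma(\mathbf v)$ approaching $\sigma$.

For the upper bounds, use Lemma 3.1. When $\nu$ is fixed, $\eta=C_0h/\nu$ tends to zero with $h$, and $\delta$ can be made as small as required through $\beta$. So Theorem 2.2(a) completes (a). When $h\le\nu\le1$, we may take $\eta=C_0$, and $K\le\sqrt{3/\nu}$. So Theorem 2.2(b) gives (c). $\square$

The lower bound in (a) uses one shift for several winds. The next theorem lets the shift depend on the wind in any way, and restricts only the range of $P$.

**Theorem 3.2.** *In Example 3.1, let $\mathbf v\ne0$ be a wind with compact support in $D$. There is $c_{\mathbf v}>0$ such that, for all $\nu>0$, all $\ell\ge h$, every SPD matrix $P$ of range $\ell$ and every SPD matrix $Q$,*

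$$k_{1/2}\ge c_{\mathbf v}\,\big(\nu+\ell^2/\nu\big)^{-1/2}.$$

*Proof.* Constants in this proof depend only on $\mathbf v$. Put $\nu_\ell=\nu+\ell^2/\nu$. Since $\nu_\ell\ge2\ell$ and $k_{1/2}\ge1$, we may assume that $\ell$, and hence $h$, is below any prescribed constant.

Set $\kappa=4k_{1/2}+1$. As $X^{\pm1}=2(I\pm\Gamma)^{-1}-I$, Lemma 2.1 gives $\|X^{\pm1}\|_\Omega\le\kappa$. In particular, $P^{-1/2}AP^{-1/2}$ and its skew part have norm at most $\kappa$, so

$$|s_{\mathbf v}(\mathbf u,\mathbf u')|\le\kappa\,\|\mathbf u\|_P\|\mathbf u'\|_P. \tag{20}$$

Next take a complex vector $x$ with $Bx=0$, and let $(x',y')=X^{-1}(x,0)$. Then $Ax'+B^Ty'=Px$ and $Bx'=0$. Consequently,

$$\|x'\|_H^2=\operatorname{Re}x'^*Px\le\kappa\|x\|_P^2,\qquad\|x\|_P^2=x^*Ax'\le\|A^Tx\|_{H^{-1}}\|x'\|_H.$$

Together with the bound on $s_{\mathbf v}$, this yields

$$\|x\|_P^2\le2\kappa\big(\|x\|_H^2+\|Sx\|_{H^{-1}}^2\big),\qquad\|Sx\|_{H^{-1}}^2\le\nu^{-1}\|\mathbf u\|^2. \tag{21}$$

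We now use the range of $P$ to replace $\nu^{-1}$ by $\nu_\ell$ for smooth fields. Choose $d_0>0$ and a real $\chi\in C_c^\infty(D)$ equal to one within distance $3d_0$ of $\operatorname{supp}\mathbf v$. For smooth $\phi$, put $U\phi=\operatorname{curl}\mathcal I_h(\chi\phi)$. Let $\pi(\phi,\phi')$ be the $P$-inner product of $U\phi$ and $U\phi'$. Then

$$\pi(\phi,\phi')=\sum_{j,k}\pi_{jk}\,\phi(\mathbf x_j)\overline{\phi'(\mathbf x_k)},$$

where $(\pi_{jk})$ is a finite real symmetric matrix, and $\pi_{jk}=0$ for $|\mathbf x_j-\mathbf x_k|>6\ell$. By (21),

$$\pi(\phi,\phi)\le C\kappa\big(\nu\|\phi\|_{C^2(\bar D)}^2+\nu^{-1}\|\phi\|_{C^1(\bar D)}^2\big). \tag{22}$$

Suppose that $\phi$ is affine within distance $d_0$ of $\operatorname{supp}\mathbf v$. Then $U\phi$ is constant near that support, so $S\,U\phi=0$. For such $\phi$, the last term in (22) can be omitted.

Fix a unit vector $\theta$, and let $\phi_1=\theta\cdot\mathbf x$. The preceding observation gives $\pi(1,1)\le C\kappa\nu$ and $\pi(\phi_1,\phi_1)\le C\kappa\nu$.

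Let $\chi_0$ be a smooth cutoff that equals one within distance $d_0$ of $\operatorname{supp}\mathbf v$ and vanishes beyond $2d_0$. The supports of $U(\chi_0\phi_1^2)$ and $U1$ are more than $\ell$ apart, so $\pi(\chi_0\phi_1^2,1)=0$. The Cauchy–Schwarz inequality and the same observation then give

$$|\pi(\phi_1^2,1)|=|\pi((1-\chi_0)\phi_1^2,1)|\le C\kappa\nu.$$

For real $t$, consider

$$F(t)=\pi(e^{it\phi_1},e^{it\phi_1})=\sum_{j,k}\pi_{jk}\cos\big(t\,\theta\cdot(\mathbf x_j-\mathbf x_k)\big)=F_0+F_2t^2+t^4E(t).$$

The Taylor coefficients are $F_0=\pi(1,1)$ and $F_2=\pi(\phi_1,\phi_1)-\pi(\phi_1^2,1)$, so $|F_0|+|F_2|\le C\kappa\nu$. The remainder $E$ is even, entire, of exponential type at most $6\ell$, and bounded on $\mathbb R$. By (22),

$$|E(t)|\le C\kappa\big(\nu+\nu^{-1}t^{-2}\big)\qquad(|t|\ge1).$$

Thus $|E(t)|\le C\kappa\nu_\ell$ for $|t|\ge t_0:=1/(12\ell)$.

Bernstein's inequality for bounded functions of exponential type [4, Chapter 11] states that $\sup_{\mathbb R}|E'|\le6\ell\sup_{\mathbb R}|E|$. Hence $|E(t)|\le|E(t_0)|+\frac12\sup_{\mathbb R}|E|$ for $|t|\le t_0$. It follows that $\sup_{\mathbb R}|E|\le C\kappa\nu_\ell$. All these bounds are uniform in $\theta$, so

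$$\|Ue^{i\xi\cdot\mathbf x}\|_P^2\le C\kappa\nu_\ell(1+|\xi|^4)\qquad(\xi\in\mathbb R^2).$$

Since $\sigma(\mathbf v)>0$, we can fix $\psi,\psi'\in C_c^\infty(D)$ with $s_{\mathbf v}(\operatorname{curl}\psi,\operatorname{curl}\psi')\ne0$. Fourier inversion and the triangle inequality show that $\|U\psi\|_P^2$ and $\|U\psi'\|_P^2$ are at most $C\kappa\nu_\ell$.

Because $\chi=1$ near $\operatorname{supp}\mathbf v$, the number $s_{\mathbf v}(U\psi,U\psi')$ tends to $s_{\mathbf v}(\operatorname{curl}\psi,\operatorname{curl}\psi')$ as $h\to0$. So (20) gives $1\le C\kappa^2\nu_\ell$, which is the claim. $\square$

**Remark 3.1.** *Fix a wind as in Theorem 3.2, and let $h\le\nu\le1$. By Theorems 3.1(c) and 3.2, the least $k_{1/2}$ over shifts with $P$ of range $8\nu$ lies between two positive constant multiples of $\nu^{-1/2}$. By Proposition 2.1 and (19), the choice (3) needs at least a constant multiple of $\nu^{-1}$ steps, however its parameters are tuned. Theorem 3.2 also shows that keeping $k_{1/2}$ bounded as $\nu\to0$ requires a range of order at least $\sqrt\nu$.*

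**Remark 3.2.** *The lower bounds on $k_{1/2}$ carry over to Euclidean error estimates at the cost of a logarithm. Suppose that $\|\Gamma^j\|_2\le Mq^j$ for all $j\ge0$, with $0<q<1$. Then $\|X^{\pm1}\|_2\le3M/(1-q)$. Since $\Omega=\mathcal AX^{-1}$, we get $\operatorname{cond}\Omega\le9M^2(1-q)^{-2}\operatorname{cond}\mathcal A$. As $\|\Gamma^j\|_\Omega\le\sqrt{\operatorname{cond}\Omega}\,Mq^j$, it follows that*

$$k_{1/2}\le1+\frac1{1-q}\log\frac{6M^2\sqrt{\operatorname{cond}\mathcal A}}{1-q}.$$

## 4. Conclusions

Beik [2] asked how other members of the mixed splitting class perform. For the model Q2-Q1 Oseen problem, we have found the exact limit, under mesh refinement, of the best convergence factor of a wind-independent shift. A sparse member of the class attains it. For $h\le\nu\le1$, this member halves the error in the $\Omega$-norm in $O(\nu^{-1/2})$ steps, while the shift $\gamma H$ needs at least order $\nu^{-1}$ steps for each nonzero wind. For nonzero compactly supported winds, no shift of range $O(\nu)$ improves the order further.

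The results assume a zero (2,2) block and count exact solves with $\Omega+\mathcal A$. They give no bounds on computing time and no lower bounds for GMRES. Dense shifts fitted to a single wind are not subject to the $\nu^{-1/2}$ barrier proved here. We do not know whether Theorem 3.2 holds for winds whose support reaches the boundary.

## REFERENCES

[1]. *Z.-Z. Bai, J.-F. Yin and Y.-F. Su*, "A shift-splitting preconditioner for non-Hermitian positive definite matrices", in J. Comput. Math., **vol. 24**, 2006, pp. 539-552.

[2]. *F. P. A. Beik*, "On a general class of preconditioners for nonsymmetric generalized saddle point problems", in U.P.B. Sci. Bull., Series A, **vol. 78**, no. 4, 2016.

[3]. *M. Benzi and M. A. Olshanskii*, "An augmented Lagrangian-based approach to the Oseen problem", in SIAM J. Sci. Comput., **vol. 28**, 2006, pp. 2095-2113.

[4]. *R. P. Boas*, Entire Functions, Academic Press, New York, 1954.

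[5]. *Y. Cao, J. Du and Q. Niu*, "Shift-splitting preconditioners for saddle point problems", in J. Comput. Appl. Math., **vol. 272**, 2014, pp. 239-250.

[6]. *Y. Cao, S. Li and L. Q. Yao*, "A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems", in Appl. Math. Lett., **vol. 49**, 2015, pp. 20-27.

[7]. *V. Girault and P. A. Raviart*, Finite Element Methods for Navier–Stokes Equations, Springer-Verlag, Berlin, 1986.

[8]. *J. Globevnik*, "Schwarz's lemma for the spectral radius", in Rev. Roumaine Math. Pures Appl., **vol. 19**, 1974, pp. 1009-1012.

[9]. *J. G. Heywood and R. Rannacher*, "Finite element approximation of the nonstationary Navier–Stokes problem. I", in SIAM J. Numer. Anal., **vol. 19**, 1982, pp. 275-311.

[10]. *Z. Huang, L. Wang, Z. Xu and J. Cui*, "A modified generalized shift-splitting preconditioner for nonsymmetric saddle point problems", arXiv:1701.04157, 2017.

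[11]. *R. B. Kellogg and J. E. Osborn*, "A regularity result for the Stokes problem in a convex polygon", in J. Funct. Anal., **vol. 21**, 1976, pp. 397-431.

[12]. *B. T. Polyak*, "Some methods of speeding up the convergence of iteration methods", in USSR Comput. Math. Math. Phys., **vol. 4**, no. 5, 1964, pp. 1-17.

[13]. *D. K. Salkuyeh, M. Masoudi and D. Hezari*, "A preconditioner based on the shift-splitting method for generalized saddle point problems", arXiv:1506.04661, 2015.

[14]. *D. K. Salkuyeh and M. Rahimian*, "A modification of the generalized shift-splitting method for singular saddle point problems", arXiv:1605.05818, 2016.

[15]. *A. Tannenbaum*, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor", in Internat. J. Control, **vol. 32**, 1980, pp. 1-16.

[16]. *D. Wei*, "Diffusion and mixing in fluid flow via the resolvent estimate", in Sci. China Math., **vol. 64**, 2021, pp. 507-518.

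[17]. *W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou*, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm", arXiv:2409.19882, 2024.
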